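# Critical points of shifted DC functions: generic Clarke stationarity and its sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Bundle methods for a difference of convex functions $f_1-f_2$ typically certify criticality, which is known to coincide with Clarke stationarity when one component is smooth. We show that a generic translation can replace smoothness. For arbitrary finite convex $f_1,f_2$ on $\mathbb R^n$ and all shifts $a$ outside countably many Lipschitz hypersurfaces, the Clarke subdifferential of $f_a=f_1-f_2(\cdot-a)$ equals the difference of the two subdifferentials at every point. We then establish two limits. First, every countable union of Lipschitz hypersurfaces consists of exceptional shifts for some pair, once extra variables are added. Second, we consider the bundle method DCPCA with a small tolerance $\theta$ and a random shift of length at most $\tau$. For $\tau\le r\le 1/40$, the optimal worst-case probability that its output is not Goldstein stationary for $f_a$ at radius $r$ has order $\min\{1,\theta/(\tau r^{n-1})\}$. Here $n\ge2$, the gradient accuracy, and suitable bounds on the Lipschitz constants and level sets are fixed. The lower bound holds for every distribution of the shift, on polyhedral instances with a fixed starting point.

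**Keywords** DC optimization · Clarke stationarity · Generic property · Bundle method · Lower bound

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

We deal with the DC program

$$\min_{x\in\mathbb R^n} f(x)=f_1(x)-f_2(x), \tag{1}$$

where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex, and with the following perturbations of it.

**Definition 1** For a shift $a\in\mathbb R^n$, the shifted function is $f_a(x)=f_1(x)-f_2(x-a)$. Its components are $f_1$ and $f_2(\cdot-a)$.

Gaudioso, Giallombardo, Miglionico and Bagirov [4] proved that their bundle method DCPCA terminates at an approximately critical point of (1). They also showed that, if one component is smooth, the subdifferential of the difference can be computed exactly and critical points are Clarke stationary [4, Propositions 1–3]. Without smoothness, even a nonconstant linear function can have critical points.

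This gap has mostly been addressed by changing the algorithm. An escape procedure is added to a bundle method in [6], a finite-max structure of $f_2$ is exploited in [9], and a directional oracle is used in [7] to reach stationarity in the sense of Goldstein [5]. The lower bounds of [2, 8] for that notion count oracle calls on general Lipschitz functions, and do not concern stopping tests.

The closest work on the gap itself is by Tian and So [11]. For piecewise-affine components they characterize when the difference rule is exact, a transversality condition being sufficient. Generic qualification conditions are known for semialgebraic problems [3] and, under rigid motions, for convex bodies [10]. For translations of general convex functions, transversality is not generic (Remark 2).

In this paper we determine how far the results of [4] can be improved by a shift.

- The difference rule is exact everywhere for all shifts outside countably many Lipschitz hypersurfaces (Theorem 1). Only convexity is assumed.
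- This class of exceptional sets is exact, up to adding variables (Theorem 2).
- After a random shift of size $\tau$, the stopping test of DCPCA certifies Goldstein stationarity of $f_a$ at radius $r$, except with probability $O(\theta/(\tau r^{n-1}))$. This holds for Lipschitz components on a bounded region and small $\theta$ (Theorem 3).
- For $n\ge 2$ and $\tau\le r\le1/40$, actual runs of DCPCA attain this order, whatever the distribution of the shift (Theorem 4).

Section 2 collects the definitions. Section 3 proves the generic result, and Sect. 4 constructs exceptional sets. Section 5 analyzes the stopping test, Sect. 6 gives the matching instance, and Sect. 7 concludes.

## 2 Some preliminary results

Balls $B(x,r)$ are closed and Euclidean, and $s_+=\max\{s,0\}$. We write $\partial_\theta$ for the $\theta$-subdifferential of a convex function and $\partial_{cl}$ for Clarke's subdifferential. One always has

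$$\partial_{cl}f_a(x)\subseteq\partial f_1(x)-\partial f_2(x-a). \tag{2}$$

The point $x$ is *Clarke stationary* if the left-hand side contains $0$, and *critical* if the right-hand side does. It is *inf-stationary* if $\partial f_2(x-a)\subseteq\partial f_1(x)$.

**Definition 2** The exceptional set $E(f_1,f_2)$ consists of the shifts $a$ for which (2) is strict at some $x$.

**Definition 3** A Lipschitz hypersurface is a set $\{u+V(u)w:u\in w^\perp\}$, where $\|w\|=1$ and $V:w^\perp\to\mathbb R$ is Lipschitz. A set is *sparse* if countably many Lipschitz hypersurfaces cover it.

Sparse sets are Lebesgue null and meager. We will use the following consequence of Lipschitz extension. If every difference $sw+u$ of two points of a set, with $u\perp w$, satisfies $|s|\le C\|u\|$, then the set lies in one Lipschitz hypersurface.

**Definition 4** A point $x$ is *$\theta$-critical* for $f_a$ if $\|g_1-g_2\|\le\sqrt\theta$ for some $g_1\in\partial_\theta f_1(x)$ and $g_2\in\partial_\theta f_2(x-a)$. It is *$(r,\delta)$-stationary* if $\operatorname{dist}(0,\mathcal G_rf_a(x))\le\delta$, where

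$$\mathcal G_rf_a(x)=\operatorname{conv}\bigcup_{x'\in B(x,r)}\partial_{cl}f_a(x').$$

We next recall the part of DCPCA [4, Algorithm 1] that we need, written for (1). Its parameters are $\theta,\eta,\varepsilon>0$ and $m,\sigma,\rho\in(0,1)$. It stores linearizations, or cuts, $A$ of $f_1$ and $A'$ of $f_2$, beginning with those at $x_0$. At the iterate $x$, with $g^{(2)}\in\partial f_2(x)$, it computes the solution $(\bar d,\bar v)$ of

$$\min\Big\{v+\tfrac12\|d\|^2:\ v\ge A(x+d)-f_1(x)-g^{(2)\top}d\ \text{ for all stored }A\Big\}. \tag{3}$$

Here $\bar v\le0$, and the method stops if $|\bar v|\le\theta$. Otherwise it compares $\bar v$ with the model value

$$H(\bar d)=\max_AA(x+\bar d)-\max_{A'}A'(x+\bar d)-f(x).$$

Only the case $H(\bar d)=\bar v$ will occur in our instance. In that case no second quadratic program is solved, and the method tests

$$f(x+t\bar d)-f(x)\le mt\bar v \tag{4}$$

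for $t=1,\sigma,\sigma^2,\dots$. There are two outcomes.

- If (4) holds, it makes a *serious step* to $x+t\bar d$. It stores both cuts there and deletes the cuts of $f_1$ whose linearization error exceeds $\varepsilon$.
- If (4) fails with $t\|\bar d\|\le\eta$, it makes a *null step*. It stores the cut of $f_1$ at $x+t\bar d$ and solves (3) again.

If the initial level set is bounded, DCPCA terminates at a $\theta$-critical point of that set [4, Theorem 1 and Eq. (29)].

## 3 The shifted function

Let $\|w\|=1$. We say that $f_a$ *has slope at most $c$ along $w$ on $U$* if

$$f_a(x+sw)-f_a(x)\le cs\qquad\text{whenever }s\ge0\text{ and }x,\,x+sw\in U.$$

The next lemma shows that a pair of subgradients violating this bound produces a real violation once the shift moves along $w$.

**Lemma 1** *Let $\theta\ge0$, $g_1\in\partial_\theta f_1(x)$, $g_2\in\partial_\theta f_2(x-a)$ and $(g_1-g_2)^\top w\ge c+\kappa$. Let $\tilde a=a+sw+u$ with $s\ge0$. Suppose that $f_{\tilde a}$ has slope at most $c$ along $w$ on a set containing $x$ and $x+sw$. Then*

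$$\kappa s\le2\theta+2L\|u\|,$$

*where $L$ is a Lipschitz constant of $f_2$ on $B(x-a,s+\|u\|)$.*

*Proof* Put $y=x-a$. Then

$$\begin{aligned}
cs&\ge f_{\tilde a}(x+sw)-f_{\tilde a}(x)\\
&=f_1(x+sw)-f_1(x)+f_2(y-sw-u)-f_2(y-u)\\
&\ge f_1(x+sw)-f_1(x)+f_2(y-sw)-f_2(y)-2L\|u\|\\
&\ge s(g_1-g_2)^\top w-2\theta-2L\|u\|.
\end{aligned}$$

The claim follows. □

We combine the lemma with a countable decomposition of the kind used by Zajíček [13] for monotone operators.

**Theorem 1** *For all convex $f_1,f_2:\mathbb R^n\to\mathbb R$, the set $E(f_1,f_2)$ is sparse. In particular, for almost every $a$, every critical point of $f_a$ is Clarke stationary.*

*Proof* Let $a\in E(f_1,f_2)$. Choose $x$, $g_1\in\partial f_1(x)$ and $g_2\in\partial f_2(x-a)$ with $g_1-g_2\notin\partial_{cl}f_a(x)$. By strict separation, there are a vector $w$ in a fixed countable dense subset of the unit sphere and rationals $c$ and $\kappa>0$ such that

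$$f_a^\circ(x;w)<c,\qquad (g_1-g_2)^\top w\ge c+\kappa.$$

Here $f_a^\circ$ is Clarke's directional derivative. By its definition, $f_a$ has slope at most $c$ along $w$ on some ball around $x$. We can therefore choose a rational $h>0$ and points $\bar x,\bar a\in\mathbb Q^n$ such that $x\in B(\bar x,h)$, $a\in B(\bar a,h)$, and the slope bound holds on $B(\bar x,3h)$.

The data $(w,c,\kappa,h,\bar x,\bar a)$ divide $E(f_1,f_2)$ into countably many classes. Take $a,\tilde a$ in one class and write $\tilde a-a=sw+u$ with $u\perp w$. Exchanging them if necessary, we have $0\le s\le2h$ and $\|u\|\le 2h$.

If $x$ is the point chosen for $a$, both $x$ and $x+sw$ lie in $B(\bar x,3h)$. Lemma 1 with $\theta=0$ gives $s\le2L\|u\|/\kappa$, where $L$ depends only on the class. Each class thus lies in a Lipschitz hypersurface. □

*Remark 1* Let $f_1(x)=|x|+x$ and $f_2(x)=|x|$. The origin is critical for $f(x)=x$. It remains critical and nonstationary when a small linear term is added to $f_1$, so linear perturbations cannot replace shifts.

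For $a>0$, the function $f_a$ has no critical point. For $a<0$, it has a local minimizer at $0$ and a local maximizer at $a$, and the latter is not inf-stationary. Hence Theorem 1 does not extend to inf-stationarity. The example also shows that its conclusion concerns $f_a$, and need not pass to $f$ as $a\to0$.

*Remark 2* Whitney's example [12] gives a compactly supported $C^2$ function $\varphi$ on $\mathbb R^3$ whose critical values cover an interval. For large $C$, the functions $f_1(y,z)=|z-\varphi(y)|+C\|y\|^2$ and $f_2(y,z)=|z|$ are convex on $\mathbb R^4$. Their surfaces of nondifferentiability are tangent somewhere for an open set of shifts. Theorem 1 therefore holds in situations where generic transversality fails.

## 4 The exceptional set

The nondifferentiability points of a convex function are covered by countably many graphs of DC functions [14]. One might expect the same regularity of $E(f_1,f_2)$. We show instead that arbitrary Lipschitz hypersurfaces occur. The first step adapts the Cantor-set construction of [12], with an added one-sided constraint on the image.

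**Lemma 2** *Let $Z\subseteq\mathbb R^k$ be sparse and $d=2k-1$. There is a map $\Gamma:\mathbb R^d\to\mathbb R^k$ with 1-Lipschitz derivative and the following property. For each $z\in Z$ there are $\xi_z\in\mathbb R^d$, a unit vector $w$ and $\beta\in[0,1)$ such that $\Gamma(\xi_z)=z$ and*

$$w^\top(z-\Gamma(\xi))\le\beta\|z-\Gamma(\xi)\|\qquad\text{for all }\xi\text{ near }\xi_z. \tag{5}$$

*Proof* Suppose first that $Z$ is the graph of an $\ell$-Lipschitz function $V$ over a unit cube $C_0\subset\mathbb R^{k-1}$. Let $w$ be the last coordinate vector and put $\nu=2^d$.

We build a tree of closed cubes in $\mathbb R^d$ with root $Q_0=[0,1]^d$. Divide a cube into $(\nu/2)^d$ equal cubes, and shrink each about its center by a factor of two. The resulting cubes are its children. Cubes of generation $j$ have side $\nu^{-j}$, and each has $(\nu/2)^d=\nu^{2(k-1)}$ children.

Repeated subdivision of $C_0$ with side ratio $\nu^{-2}$ gives an isomorphic tree. Fix an isomorphism, and let $c_Q$ be the center of the subcube of $C_0$ matched with $Q$. For $Q$ of generation $j$, set

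$$\gamma_Q=\big(c_Q,\ V(c_Q)+\ell\sqrt k\,\nu^{2-2j}\big).$$

If $Q^-$ is the parent of $Q$, then $\|c_Q-c_{Q^-}\|\le\sqrt k\,\nu^{2-2j}$. Hence the segment $[\gamma_{Q^-},\gamma_Q]$ lies in the epigraph of $V$ and has length $O(\nu^{-2j})$.

Let $\chi_Q$ be a smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of the concentric double $2Q$. We take all $\chi_Q$ to be rescaled copies of one function. Define

$$\Gamma=\chi_{Q_0}\gamma_{Q_0}+\sum_{Q\ne Q_0}\chi_Q\,(\gamma_Q-\gamma_{Q^-}).$$

The terms of generation $j$ have disjoint supports, first derivatives $O(\nu^{-j})$ and second derivatives $O(1)$. The derivatives of $\chi_Q$ vanish outside $\operatorname{int}(2Q)\setminus Q$, and these sets are pairwise disjoint over the whole tree. The partial sums therefore converge in $C^1$ and have uniformly bounded second derivatives. Thus $\Gamma$ has a Lipschitz derivative, and its support is compact.

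Let $\xi\in Q_0$. If some cube is the last one containing $\xi$, then $\Gamma(\xi)\in[\gamma_{Q^-},\gamma_Q]$ for one of its children $Q$. Otherwise $\xi$ lies in an infinite nested sequence of cubes, and $\Gamma(\xi)=\lim\gamma_Q\in Z$. Every point of $Z$ arises in the second way, from an interior point of $Q_0$. Since $\Gamma(Q_0)$ lies in the epigraph of $V$, inequality (5) holds with $\beta=\ell/\sqrt{1+\ell^2}$.

A general sparse set is covered by countably many such graphs, in suitable orthonormal coordinates. Construct one map for each. Dilate its variable until its derivative is 1-Lipschitz, and translate the variables so that the supports form a disjoint, locally finite family. The sum of these maps has the required properties. □

**Theorem 2** *Let $Z\subseteq\mathbb R^k$ and $d=2k-1$. Then $Z$ is sparse if and only if*

$$Z\times\mathbb R^d\subseteq E(f_1,f_2)$$

*for some convex $f_1,f_2:\mathbb R^k\times\mathbb R^d\to\mathbb R$. One can always take $f_2(y,\xi)=\|y\|$.*

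*Proof* Let $Z$ be sparse and take $\Gamma$ from Lemma 2. Put $f_2(y,\xi)=\|y\|$ and

$$f_1(y,\xi)=\|y-\Gamma(\xi)\|+\tfrac12\|\xi\|^2=\max_{\|v\|\le1}\Big\{v^\top y-v^\top\Gamma(\xi)+\tfrac12\|\xi\|^2\Big\}.$$

Every function in the maximum is convex, so $f_1$ is convex.

Fix $z\in Z$ and $a\in\{z\}\times\mathbb R^d$, and let $x=(z,\xi_z)$. Every $v$ attains the maximum at $x$, so $\partial f_1(x)$ contains a vector with first block $w$. Also $(-w,0)\in\partial f_2(x-a)$. The right-hand side of (2) thus contains a vector whose inner product with $(w,0)$ is $2$.

At points near $x$ outside the null set where $y\in\{z,\Gamma(\xi)\}$, the derivative of $f_a$ along $(w,0)$ is

$$\frac{w^\top(y-\Gamma(\xi))}{\|y-\Gamma(\xi)\|}+\frac{w^\top(z-y)}{\|z-y\|}.$$

If both terms exceeded $\beta$, the triangle inequality would contradict (5). The derivative is therefore at most $1+\beta<2$. By the gradient formula for $\partial_{cl}$, in which any null set may be ignored [1, Theorem 2.5.1], the same bound holds on $\partial_{cl}f_a(x)$. Hence $a\in E(f_1,f_2)$.

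Conversely, suppose $Z\times\mathbb R^d\subseteq E(f_1,f_2)$. By Theorem 1 this set is covered by Lipschitz hypersurfaces $\Sigma_1,\Sigma_2,\dots$, which are closed. By Baire's theorem, each $z\in Z$ satisfies $\{z\}\times D\subseteq\Sigma_i$ for some $i$ and some rational ball $D=B(\xi_0,h)$. It suffices to show that the set $Z'$ of points with given $i$ and $D$ is sparse.

Some nonempty open cone contains no difference of two points of $\Sigma_i$. Choose $(w_1,w_2)$ with $\|w_1\|=1$ and $\kappa>0$ such that the cone contains $(w_1+u,w_2)$ whenever $\|u\|<\kappa$.

Let $z,z'\in Z'$ and $z'-z=sw_1+u$, where $u\perp w_1$, $s>0$ and $s\|w_2\|\le h$. Both $(z,\xi_0)$ and $(z',\xi_0+sw_2)$ lie in $\Sigma_i$, so $\|u\|\ge\kappa s$. The part of $Z'$ in any sufficiently small ball thus lies in a Lipschitz hypersurface. □

**Corollary 1** *There are convex $f_1,f_2$ on $\mathbb R^5$ whose exceptional set cannot be covered by countably many graphs of $C^1$ or DC functions defined on hyperplanes.*

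*Proof* Let $\phi(s)=s\sin\log|s|$ with $\phi(0)=0$. For an enumeration $(s_i)$ of $\mathbb Q$, put $V(s)=\sum_i2^{-i}\phi(s-s_i)$. Then $V$ is Lipschitz and has no right derivative at any $s_i$. Apply Theorem 2 to its graph $Z$.

If a cover existed, Baire's theorem would place a relatively open part of $Z\times\mathbb R^3$ in one of the covering graphs. By invariance of domain, the two hypersurfaces would coincide locally. Since $C^1$ and DC functions are locally Lipschitz and directionally differentiable, the dilations of their graphs about any point converge. This fails for $Z\times\mathbb R^3$ at a dense set of points. □

## 5 Termination properties

DCPCA stops at approximately critical points, so we need a quantitative form of Theorem 1. Below, $C_n$ denotes constants depending only on $n$.

**Theorem 3** *Let $f_1,f_2$ be convex and $L$-Lipschitz. Let $0<\delta\le L$, $0<r\le R$ and $0<\theta<\frac{\delta}{16}\min\{\delta,r\}$. Let $a$ be uniformly distributed on $B(0,\tau)$. Outside an event of probability at most*

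$$C_n\Big(\frac L\delta\Big)^{2n+1}\Big(\frac Rr\Big)^{n-1}\frac{\theta}{\delta\tau}, \tag{6}$$

*every $\theta$-critical point of $f_a$ in $B(0,R)$ is $(r,\delta)$-stationary.*

*Proof* Let $W$ be a $\delta/(4L)$-net of the unit sphere with $|W|\le(9L/\delta)^n$. Suppose that $x\in B(0,R)$ is $\theta$-critical for $f_a$, with vectors $g_1,g_2$, and is not $(r,\delta)$-stationary.

By separation, and since $f_a$ is $2L$-Lipschitz, some $w\in W$ satisfies $g^\top w\le-\delta/2$ for all $g\in\mathcal G_rf_a(x)$. By Lebourg's mean value theorem [1, Theorem 2.3.7], $f_a$ has slope at most $-\delta/2$ along $w$ on $B(x,r)$.

We first locate $x$ independently of $a$. The slope bound and the subgradient inequalities give

$$\begin{aligned}
f_1(x-rw)-f_1(x)&\ge\tfrac12\delta r+f_2(x-a-rw)-f_2(x-a)\ge\tfrac12\delta r-rg_2^\top w-\theta,\\
f_1(x+rw)-f_1(x)&\ge rg_1^\top w-\theta.
\end{aligned}$$

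Since $\|g_1-g_2\|\le\delta/4$ and $2\theta\le\delta r/8$, it follows that

$$D_w(x):=f_1(x+rw)-2f_1(x)+f_1(x-rw)\ge\delta r/8. \tag{7}$$

Let $X_w$ be a maximal $r/4$-separated set of points of $B(0,R)$ satisfying (7). The function $D_w$ is nonnegative and $4L$-Lipschitz. It is thus at least $\delta r/16$ on the disjoint balls of radius $\delta r/(64L)$ centered at the points of $X_w$.

The integral of $D_w$ over any line parallel to $w$ telescopes and is at most $2Lr^2$. Its integral over $B(0,2R)$ is therefore at most $C_nLr^2R^{n-1}$. Comparing the two estimates gives

$$|X_w|\le C_n(L/\delta)^{n+1}(R/r)^{n-1}. \tag{8}$$

For $w\in W$ and $\bar x\in X_w$, let $T(w,\bar x)$ be the closed set of shifts $a$ such that

1. $f_a$ has slope at most $-\delta/2$ along $w$ on $B(\bar x,3r/4)$;
2. $f_a$ has a $\theta$-critical point in $B(\bar x,r/4)$.

By the above, these sets cover all shifts for which the conclusion fails.

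Let $a$ and $a+sw$ belong to $T(w,\bar x)$, with $s\ge0$, and put $s'=\min\{s,r/2\}$. The increments of $f_2$ along $w$ are nondecreasing in the direction $w$, so property 1 passes from $a+sw$ to $a+s'w$. Lemma 1 with $c=-\delta/2$, $\kappa=\delta/4$ and $u=0$ gives $s'\le8\theta/\delta<r/2$. Hence $s\le8\theta/\delta$.

By Fubini's theorem, $T(w,\bar x)$ has probability at most $C_n\theta/(\delta\tau)$. Summing over $w$ and $\bar x$ and using (8) proves (6). □

If the initial level sets of the functions $f_a$ lie in $B(0,R)$, Theorem 3 applies to the output of DCPCA. The shift changes the objective by at most $L\tau$.

## 6 A worst-case instance

The factor $r^{1-n}$ in (6) comes from a union bound over locations, whereas one run may visit very few locations. Nevertheless, the factor cannot be removed. In the instance below, the iterates read $n-1$ digits of the shift. They use these digits as the address of a location where kinks of the two components almost coincide.

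**Theorem 4** *Let $n\ge2$, and let the parameters of DCPCA satisfy $\theta\le\min\{1,\sigma\eta\}$. There are $L,R$, depending only on $n$ and $m$ and polynomially bounded in $n$, with the following property.*

*Let $0<\tau\le r\le1/40$, and let $a$ have any Borel probability distribution on $B(0,\tau)$. Then there exist $L$-Lipschitz polyhedral convex functions $f_1,f_2$ and a point $x_0$ such that:*

1. *$\{x:f_a(x)\le f_a(x_0)\}\subseteq B(0,R)$ for every $a\in B(0,\tau)$;*
2. *with probability at least*

$$\min\Big\{1,\ \frac{m\,\theta}{12\,\tau\,(20r)^{n-1}}\Big\}, \tag{9}$$

*DCPCA applied to $f_a$ from $x_0$ makes $2n-2$ serious steps and one null step, and returns a point $x^*$ with $\operatorname{dist}(0,\mathcal G_rf_a(x^*))\ge1$.*

*On these runs, every requested subgradient is unique.*

*Proof* We define the instance and then follow the run.

*Step 1: the digits.* Set

$$K=\frac4m,\qquad S=\max\Big\{3Kn,\frac{30}{1-m}\Big\},\qquad N=\Big\lfloor\frac1{13r}\Big\rfloor,\qquad \mathcal Q=\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\}.$$

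Then $N\ge3$ and $N\ge1/(20r)$. Put

$$h_k=3\tau N^{-k},\qquad h=h_{n-1},\qquad h'=\min\{h,\theta/K\}.$$

Write $x=(y,z)$ and $a=(a',b)$ in $\mathbb R^{n-1}\times\mathbb R$. For $\omega\in(0,h)$, let $b_0=\tau+\omega$. Since $h\le\tau$, we have $0<b_0-b<h_0$. There is therefore a unique expansion

$$b_0-b=\sum_{k=1}^{n-1}q_kh_{k-1}+\beta,\qquad q_k\in\mathcal Q,\quad 0\le\beta<h.$$

Call $a$ *captured* if $0<\beta<h'$. For fixed $a$ and uniform $\omega$, the remainder $\beta$ is uniform on $[0,h)$. By Fubini's theorem, we can fix $\omega$ so that $a$ is captured with probability at least $h'/h$, which is at least (9).

For captured $a$, put $q=(q_1,\dots,q_{n-1})$ and $b_k=b_0-\sum_{l\le k}q_lh_{l-1}$. Then

$$|b_k|\le2\tau,\qquad 0<b_k-b<h_k,\qquad 0<b_{n-1}-b<h'. \tag{10}$$

*Step 2: the components.* There are stages $i=0,\dots,M$, where $M=2n-2$. Each has two convex polyhedral functions $F_i,G_i$ of $(y,\zeta)$. For $k=1,\dots,n-1$, define

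$$F_{2k-2}=0,\qquad G_{2k-2}=\frac1N\sum_{j=1}^{N-1}(\zeta-jh_k)_+,$$

$$F_{2k-1}=\max_{p\in\mathcal Q}\Big\{(1+h_{k-1})\big(p\zeta-\tfrac12p^2\big)-py_k\Big\},\qquad G_{2k-1}=0.$$

For $p\in\mathcal Q^{n-1}$, let $\hat b(p)=b_0-\sum_kp_kh_{k-1}$, so that $|\hat b(p)|\le2\tau$. Define

$$F_M=S\zeta+K\max_{p\in\mathcal Q^{n-1}}\Big\{p^\top y-\tfrac12\|p\|^2+\big(\hat b(p)+h'-\zeta\big)_+\Big\},$$

$$G_M=K\max_{p\in\mathcal Q^{n-1}}\Big\{p^\top y-\tfrac12\|p\|^2\Big\}+(\zeta-h')_+.$$

Let $\zeta_i=z-iS$ and $P_i(z)=10(z^2-\zeta_i^2)$, which is affine with slope $20iS$. With $L_0=40nS$ and $R_0=(M+1)S$, set

$$\begin{aligned}
f_1(y,z)&=\max_i\{P_i(z)+F_i(y,\zeta_i)\}+3\sqrt nL_0\,(\|x\|_\infty-R_0)_+,\\
f_2(y,z)&=\max_i\{P_i(z)+G_i(y,\zeta_i)\}+Sz,
\end{aligned}$$

and $x_0=(0,b_0)$. None of these objects depends on the realization of $a$.

Both $f_2$ and the first term of $f_1$ are $L_0$-Lipschitz, so we may take $L=4\sqrt nL_0$. Moreover,

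$$f_a(x)-f_a(x_0)\ge L_0\big(\|x\|-3\sqrt nR_0-2\big).$$

This proves assertion 1 with $R=3\sqrt nR_0+2$. The last term of $f_1$ vanishes near all points used below.

*Step 3: separation of the stages.* Suppose $\|y\|_\infty\le2$. Every affine piece of $F_i$ or $G_i$ then has absolute value at most $2S(1+|\zeta|)$. If $|\zeta_j|\ge|\zeta_i|+S-4$, then in either maximum any piece of stage $i$ exceeds any piece of stage $j$ by at least

$$10(\zeta_j^2-\zeta_i^2)-2S(2+|\zeta_i|+|\zeta_j|)\ge\big(10(S-4)-4S\big)(|\zeta_i|+|\zeta_j|)>0.$$

This has two consequences.

- **(a)** If $\zeta_i\ge-2$, every piece of stage $i$ strictly exceeds every piece of an earlier stage.
- **(b)** If $\zeta_i\le2$, every piece of stage $i$ strictly exceeds every piece of a later stage.

*Step 4: the serious steps.* Fix a captured $a$, and let $y^{(k)}=(q_1,\dots,q_k,0,\dots,0)$. We show by induction that the iterates are

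$$x_{2k}=\big(y^{(k)},\,2kS+b_k\big),\qquad x_{2k-1}=\big(y^{(k-1)},\,(2k-1)S+b_{k-1}+q_k\big).$$

At both $x_i$ and $x_i-a$ we have $\|y\|_\infty\le2$ and $|\zeta_i|\le2$. Only stage $i$ is active there. We claim that the two components are differentiable at these points, with

$$d_i:=\nabla f_2(x_i-a)-\nabla f_1(x_i)=x_{i+1}-x_i\qquad(i<M).$$

For $i=2k-2$, the function $G_i$ is evaluated at $\zeta=b_{k-1}-b$. By (10), this lies strictly between $Nq_kh_k$ and $(Nq_k+1)h_k$. The slope of $G_i$ is therefore $q_k$, and $d_i=(0,S+q_k)$.

For $i=2k-1$, the function $F_i$ is evaluated at $y_k=0$ and $\zeta=q_k+b_{k-1}$. Since $|b_{k-1}|\le2r<1/(2N)$, its unique maximizer is $p=q_k$. With $e_k$ the $k$th coordinate vector, we get

$$d_i=\big(q_ke_k,\ S-(1+h_{k-1})q_k\big).$$

This proves the claim in both cases.

Suppose the method has reached $x_i$. With only the current cut, problem (3) has solution $\bar d=d_i$, $\bar v=-\|d_i\|^2$. All other stored cuts are pieces of earlier stages. By (a) at $x_i+d_i$, they do not alter this solution. By (a) at $x_i+d_i-a$, we also have $H(\bar d)=\bar v$. Since $|\bar v|\ge(S-2)^2>\theta$, the line search begins.

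The shift contributes $P_i(z)-P_i(z-b)=20iSb$ to $f_a(x_i)$, and the values of $F_i,G_i$ involved have absolute value at most $6S$. The last coordinate of $d_i$ is at least $S-2$. Hence

$$f_a(x_{i+1})-f_a(x_i)\le-S(S-2)+20S\tau+24S\le-S^2+27S.$$

On the other hand, $\|d_i\|^2\le S^2+3S$, so $m\bar v\ge-mS^2-3S$. As $(1-m)S\ge30$, test (4) holds with $t=1$. This completes the induction.

*Step 5: the last iterate is not stationary.* Let $\|y-q\|\le3r$ and $p\in\mathcal Q^{n-1}\setminus\{q\}$. Then

$$\big(q^\top y-\tfrac12\|q\|^2\big)-\big(p^\top y-\tfrac12\|p\|^2\big)\ge\|p-q\|\Big(\frac1{2N}-3r\Big)\ge3.5\,r\|p-q\|,$$

whereas

$$|\hat b(p)-\hat b(q)|\le3\tau\sqrt{9/8}\,\|p-q\|\le3.2\,r\|p-q\|.$$

Thus $q$ is the unique maximizer in both $F_M$ and $G_M$. Write $\zeta=\zeta_M$. For $\|y-q\|\le2r$ and $-1\le\zeta\le K+1$, property (a) now gives

$$f_a(y,z)=\text{const}+K(b_{n-1}+h'-\zeta)_+-(\zeta-b-h')_+. \tag{11}$$

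By (10),

$$b_{n-1}<b+h'<b_{n-1}+h'.$$

As $\zeta$ increases, the slopes of (11) are therefore $-K$, $-K-1$ and $-1$. The point $x_M$ has $y=q$ and $\zeta=b_{n-1}$. Every element of $\mathcal G_rf_a(x_M)$ thus has last coordinate at most $-1$.

*Step 6: the method stops there.* The point $x_M$ lies strictly before both kinks in (11). As in Step 4, property (a) gives $\bar d=(0,K)$ and $H(\bar d)=\bar v=-K^2$.

Every step size tried in the line search satisfies $tK\ge\min\{K,\sigma\eta\}\ge\theta\ge Kh'$. By (11),

$$f_a(x_M+t\bar d)-f_a(x_M)\ge-Kh'-tK\ge-2tK>-4tK=mt\bar v.$$

Test (4) always fails, and a null step is made.

Its trial point lies strictly beyond the kink of $f_1$, because $tK>h'$. The gradient of $f_1$ there is $\nabla f_1(x_M)+(0,K)=\nabla f_2(x_M-a)$. The linearization error of the new cut at $x_M$ is $Kh'$. The new constraint in (3) is therefore $v\ge-Kh'$. Hence $|\bar v|\le Kh'\le\theta$, and DCPCA returns $x^*=x_M$. □

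**Corollary 2** *Fix $n\ge2$, $m\in(0,1)$ and $\delta\in(0,1)$, and take $L,R$ from Theorem 4. Let $0<\tau\le r\le1/40$ and $\theta\le\min\{1,\sigma\eta\}$. Consider all instances with $L$-Lipschitz convex components that satisfy assertion 1 of Theorem 4. Say that DCPCA fails if its output is not $(r,\delta)$-stationary for $f_a$. Then the infimum, over distributions on $B(0,\tau)$, of the worst-case failure probability is*

$$\Theta\Big(\min\Big\{1,\frac{\theta}{\tau r^{n-1}}\Big\}\Big),$$

*with constants depending only on $n,m,\delta$. The uniform distribution attains this order.*

*Proof* Theorem 4 gives the lower bound. Theorem 3 gives the upper bound when $\theta<\frac\delta{16}\min\{\delta,r\}$. Otherwise $\theta/(\tau r^{n-1})\ge\delta^2/16$, and the upper bound is trivial. □

*Remark 3* Take $\tau=r=1/40$ in Theorem 4. Every admissible tolerance $\theta\ge2^{-n}/m$ then allows failure with probability one, although $L$ and $R$ are polynomial in $n$. The required tolerance is thus exponentially small in the dimension.

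## 7 Conclusions

The smoothness assumptions under which [4] identifies critical and Clarke stationary points can be replaced by a generic shift of one component. The exceptional shifts for the difference rule form a sparse set, and every sparse set occurs after variables are added. For DCPCA with shifts of size $\tau\le r$, the tolerance needed to certify stationarity of the shifted function at radius $r$, with a fixed confidence, has order $\tau r^{n-1}$.

We have not determined the sharp failure probability for $\tau>r$, its optimal dependence on $L/\delta$, or which sparse sets occur without additional variables.

## References

1. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
2. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
3. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
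4. Gaudioso, M., Giallombardo, G., Miglionico, G., Bagirov, A.M.: Minimizing nonsmooth DC functions via successive DC piecewise-affine approximations. J. Glob. Optim. **71**, 37–55 (2018)
5. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
6. Joki, K., Bagirov, A.M., Karmitsa, N., Mäkelä, M.M., Taheri, S.: Double bundle method for finding Clarke stationary points in nonsmooth DC programming. SIAM J. Optim. **28**, 1892–1919 (2018)
7. Kong, S., Lewis, A.S.: The cost of nonconvexity in deterministic nonsmooth optimization. Math. Oper. Res. **49**, 2385–2401 (2024)
8. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
9. Pang, J.-S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**, 95–118 (2017)
10. Schneider, R.: Convex bodies in exceptional relative positions. J. Lond. Math. Soc. **60**, 617–629 (1999)
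11. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224 (2025)
12. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
13. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. **19**, 179–189 (1978)
14. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslov. Math. J. **29**, 340–348 (1979)
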